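# THE COST OF AN APPROXIMATE PROXIMAL STEP FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to a logarithm, the cost of the tolerance test in Moudafi's inertial proximal method. We consider monotone bifunctions, convex in the second argument and Lipschitz in each, on a ball of an infinite-dimensional Hilbert space, with the radius, the Lipschitz constant and the step size fixed. A deterministic method using local information needs, in the worst case, order $\varepsilon^{-2}/\ln(1/\varepsilon)$ queries to perform one step with tolerance $\varepsilon$, and order $\varepsilon^{-2}$ queries suffice. A weaker, dual test preserves the convergence theorem, and its cost is exactly of order $\varepsilon^{-1}$.

*Key words and phrases:* Equilibrium, Proximal method, Error tolerance, Oracle complexity, Lower bound.

2020 *Mathematics Subject Classification.* Primary, 90C33, 90C60; Secondary, 47H05, 65K15.

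## 1. INTRODUCTION AND PRELIMINARIES

Proximal methods replace an equilibrium problem by a sequence of regularized ones, each of which is solved within some tolerance. The value of a convergence theorem therefore depends on how much work its tolerance demands. In nonsmooth convex minimization, regularization lowers the cost of accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. We show that, for general Lipschitz equilibrium problems and the tolerance used by Moudafi [10], at most a logarithmic factor of this gain survives. We also show how to recover the whole gain by changing the test.

Let $\mathcal H$ be a real Hilbert space with norm $|\cdot|$, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [3] reads

$$(\mathcal{EP})\qquad \text{find }\bar x\in C\ \text{ such that }\ F(\bar x,y)\ge0\quad\forall y\in C.$$

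Minimization corresponds to $F(x,y)=f(y)-f(x)$, and variational inequalities to $F(x,y)=\langle Ax,y-x\rangle$. Saddle point problems correspond to $F((u,p),(u',p'))=L(u',p)-L(u,p')$.

**Definition 1.1.** For $M>0$, the class $\mathcal F_M(C)$ consists of the bifunctions $F$ that vanish on the diagonal and satisfy, for all $x,y\in C$:

(i) $F(x,y)+F(y,x)\le0$ (monotonicity);

(ii) $F(x,\cdot)$ is convex;

(iii) $F(x,\cdot)$ and $F(\cdot,y)$ are $M$-Lipschitz.

The scheme of [10] puts $z_k=x_k+\alpha_k(x_k-x_{k-1})$ and asks for $x_{k+1}\in C$ with

$$F(x_{k+1},y)+\lambda_k^{-1}\langle x_{k+1}-z_k,y-x_{k+1}\rangle\ge-\varepsilon_k\qquad\forall y\in C.\tag{1.1}$$

Suppose that $(\mathcal{EP})$ is solvable and that $F$ is monotone, upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second. By [10, Theorem 2.1], the iterates then converge weakly to a solution, provided that

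$$\inf_k\lambda_k>0,\quad 0\le\alpha_k\le\alpha<1,\quad \sum_k\alpha_k|x_k-x_{k-1}|^2<\infty,\quad \sum_k\lambda_k\varepsilon_k<\infty.\tag{1.2}$$

To study a single step, fix $\lambda>0$ and a centre $z\in\mathcal H$. The *primal gap* and the *dual gap* of $x\in C$ are

$$\Delta(x)=\sup_{y\in C}\big\{-F(x,y)-\lambda^{-1}\langle x-z,y-x\rangle\big\},$$

$$\Delta^*(x)=\sup_{y\in C}\big\{F(y,x)-\lambda^{-1}\langle x-z,y-x\rangle\big\}.$$

Thus (1.1) says that $\Delta(x_{k+1})\le\varepsilon_k$. Monotonicity gives $0\le\Delta^*\le\Delta$.

**Definition 1.2.** A *local method with $N$ queries* knows $C$, $M$, $\lambda$ and $z$. It selects $N$ points of $C\times C$ one after another, receives the germ of $F$ at each of them, and returns a point $\hat x\in C$. Each query, and the output, is an arbitrary deterministic function of the previous answers.

This is the model of Nemirovski and Yudin [11]. The germ determines the value of $F$, its whole subdifferential in the second argument, and every derivative that exists. We write $\mathcal T_N$ for the infimum, over such methods, of the worst value of $\Delta(\hat x)$ over $F\in\mathcal F_M(C)$ and $z\in\mathcal H$. We define $\mathcal T_N^*$ in the same way from $\Delta^*$.

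Earlier work suggests the order $\lambda M^2/N$. For convex minimization, proximal steps are implemented by bundle techniques [5], and the duality gap of the regularized problem decreases at this rate; see [2] and [9, Proposition 2.3]. The rate $1/N$ also holds for the duality gap of nonsmooth strongly convex-concave problems [14]. Duality gaps are, however, less demanding than $\Delta$: for saddle point problems they subtract $|y-x|^2/(2\lambda)$ inside the supremum. Such notions of inexactness are compared, for minimization, in [13]. The best lower bound on $\mathcal T_N$ known to us is the one of order $\lambda M^2/N$ inherited from minimization [11].

We prove that the true exponent is $1/2$. If $C$ is a ball of radius at least $\lambda M$ and $\dim\mathcal H\ge4N+2$, then

$$\frac{10^{-4}\lambda M^2}{\sqrt{N\ln(6N)}}\le\mathcal T_N\le\frac{412\,\lambda M^2}{\sqrt N},\qquad\qquad \frac{\lambda M^2}{2(N+1)}\le\mathcal T_N^*\le\frac{384\,\lambda M^2}{N}.\tag{1.3}$$

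The first inequality is our main result, while the third is classical. Both upper bounds are attained by one method, which works on every closed convex set, bounded or not. We have not tried to optimize the constants.

Section 2 contains the proof of (1.3). In Section 3 we draw consequences for the inertial scheme, for minimization and saddle point problems, and for monotone inclusions.

## 2. THE MAIN RESULTS

**Theorem 2.1.** *Let $N\ge1$ and $\dim\mathcal H\ge4N+2$. Let $C$ be the closed ball of radius $R>0$ about $z$, and let $\lambda,M>0$. For every local method with $N$ queries there is $F\in\mathcal F_M(C)$ for which the output satisfies*

$$\Delta(\hat x)\ge10^{-4}\,\frac{M\min\{R,\lambda M\}}{\sqrt{N\ln(6N)}}.$$

The proof uses a resisting oracle with orthogonal directions, as in [11]. It alters the instance after the output is known, a device familiar from lower bounds for stationary points (see, for instance, [7]). Its specific ingredient is a tree of slopes in which the $j$-th slope has squared norm proportional to $j$. The slopes stay bounded, yet all those created after any given time have a common positive component in a direction unknown before that time. The older slopes can then be tilted near the output without changing any answer.

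*Proof.* We may take $z=0$. If $F_0$ belongs to $\mathcal F_8$ on the unit ball, then $F(x,y)=\frac{MR}{8}F_0(x/R,y/R)$ belongs to $\mathcal F_M(C)$. Its primal gap at $x$ is $MR/8$ times that of $F_0$ at $x/R$ for the step size $\lambda M/(8R)$. Put

$$\sigma=1+\frac{8R}{\lambda M},\quad n=2N,\quad \gamma=\Big(n\sum_{i=1}^n\frac1i\Big)^{-1/2},\quad \delta=\frac{\gamma}{2\sigma},\quad \tau=\frac{\delta}{1000}.$$

We have $\delta\le1/2$, $R/\sigma\ge\min\{R,\lambda M\}/9$ and $\gamma\ge(2N\ln(6N))^{-1/2}$. Since $8\cdot50\cdot9\sqrt2<10^4$, it is enough to treat the unit ball $C$ with step size $1/(\sigma-1)$, and to find $F\in\mathcal F_8(C)$ with

$$\Delta(\hat x)\ge\frac{\delta}{25}=\frac{\gamma}{50\sigma}.\tag{2.1}$$

*Step 1: a family of bifunctions.* For a $C^1$ function $\psi$ write

$$T\psi(x,y)=\psi(x)+\langle\nabla\psi(x),y-x\rangle.$$

Let $\psi_0,\dots,\psi_q$ have gradients that, on $C$, are bounded by $2$ and $1$-Lipschitz. Set

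$$\Phi=\max_jT\psi_j,\qquad F(x,y)=\langle x,y-x\rangle+\Phi(x,y)-\Phi(x,x).\tag{2.2}$$

We claim that $F\in\mathcal F_8(C)$. It vanishes on the diagonal and is convex and $3$-Lipschitz in $y$. From $T\psi_j(x,y)\le\psi_j(y)+\frac12|x-y|^2$ we get

$$\Phi(x,y)\le\Phi(y,y)+\tfrac12|x-y|^2.$$

As $\langle x,y-x\rangle+\langle y,x-y\rangle=-|x-y|^2$, it follows that $F$ is monotone. Finally,

$$T\psi_j(x,y)-T\psi_j(x',y)=\psi_j(x)-T\psi_j(x',x)+\langle\nabla\psi_j(x)-\nabla\psi_j(x'),y-x\rangle$$

has modulus at most $\frac12|x-x'|^2+2|x-x'|\le3|x-x'|$. So the three terms of $F$ are Lipschitz in $x$ with constants $3$, $3$ and $2$, which proves the claim.

*Step 2: the answers.* We keep a list of distinct pairs $s_j=(a_j,b_j)$, $j\ge1$, called sites. When the method queries $(a,b)$, we append $(a,b)$ and then $(a,a)$, skipping any pair already listed. There will be at most $n$ sites.

Starting from $\phi_0=0$, we attach a polynomial $\phi_j$ to each site in such a way that, among the functions constructed so far,

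$$T\phi_i(s_i)>T\phi_l(s_i)\qquad(i\ge1,\ l\ge0,\ l\ne i).\tag{2.3}$$

When $s_j$ is appended, let $p=\pi(j)\in\{0,\dots,j-1\}$ maximize $T\phi_p(s_j)$. Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $a_i,b_i$ for all $i\le j$.

Next choose a polynomial $\zeta_j$ with $T\zeta_j(s_j)>0$ and, if $p\ge1$, with $T\zeta_j(s_p)<0$. For $p=0$ take $\zeta_j=1$. For $p\ge1$ it suffices to find $\zeta$ with $T\zeta(s_j)\ne T\zeta(s_p)$, because we may then add a constant and change the sign. If $b_j\ne b_p$, a linear function will do. If $b_j=b_p=b$, take $\zeta(x)=\langle a_j-a_p,x-b\rangle^3$. Then $T\zeta(a,b)=-2\zeta(a)$, and $\zeta(a_j)\ne\zeta(a_p)$.

Now define

$$\phi_j=\phi_p+\sqrt{\frac{j-p}{n}}\,\langle e_j,\cdot\rangle+\eta_j\zeta_j,\qquad\eta_j>0.\tag{2.4}$$

By orthogonality, $T\phi_j(s_i)=T\phi_p(s_i)+\eta_jT\zeta_j(s_i)$ for $i\le j$. The choice of $p$ and $\zeta_j$ gives (2.3) at $s_j$ and, if $p\ge1$, at $s_p$. At the other sites (2.3) persists for small $\eta_j$. We also take $\eta_j$ so small that $\eta_j\zeta_j$ and its first two derivatives are bounded in norm by $\tau/n$ on $C$.

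If $(a,b)=s_i$ and $(a,a)=s_l$, we answer the query $(a,b)$ with the germ of

$$(x,y)\mapsto\langle x,y-x\rangle+T\phi_i(x,y)-\phi_l(x).\tag{2.5}$$

After $N$ answers the method returns $\hat x$. Let $q\le n$ be the number of sites. By (2.4), $\phi_j=\langle g_j,\cdot\rangle+\rho_j$, where $\rho_j$ and its first two derivatives are bounded by $\tau$ on $C$, and

$$g_0=0,\qquad g_j=g_{\pi(j)}+\sqrt{\frac{j-\pi(j)}{n}}\;e_j.$$

Hence $g_j$ is a nonnegative combination of $e_1,\dots,e_j$, and $|g_j|^2=j/n\le1$.

*Step 3: a common direction for the late slopes.* Let $P_i$ be the orthogonal projection onto the span of $e_i,\dots,e_q$, with $P_{q+1}=0$. Let $m\in\{1,\dots,q+1\}$ be the least index with $|P_m\hat x|\le\delta$. Since $P_ia_i=0$,

$$|a_i-\hat x|\ge|P_i\hat x|>\delta\qquad(1\le i<m).\tag{2.6}$$

We claim that the range of $P_m$ contains a vector $d$ with $|d|\le1$ and

$$\langle g_j,d\rangle\ge\gamma\ \ (j\ge m),\qquad\langle g_j,d\rangle=0\ \ (j<m),\qquad|\langle\hat x,d\rangle|\le\delta.\tag{2.7}$$

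The last two properties hold for every $d$ of norm at most one in that range. If $m=q+1$, take $d=0$.

Otherwise, for $j\ge m$, let $i$ be the first term of $\pi(j),\pi(\pi(j)),\dots$ that is smaller than $m$. Then $P_mg_j=g_j-g_i$, and this vector is orthogonal to $g_i$. Therefore

$$|P_mg_j|^2=\frac{j-i}{n}\ge\frac{j-m+1}{n}.$$

The vectors $P_mg_j$ have nonnegative mutual scalar products. So, for weights $w_j\ge0$ of sum one, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{j=m}^qw_jP_mg_j\Big|^2\ge\sum_{j=m}^qw_j^2\,\frac{j-m+1}{n}\ge\Big(\sum_{j=m}^q\frac{n}{j-m+1}\Big)^{-1}\ge\gamma^2.$$

Let $\bar g$ be the point of least norm in the convex hull of these vectors, and put $d=\bar g/|\bar g|$. Then $\langle g_j,d\rangle=\langle P_mg_j,d\rangle\ge|\bar g|\ge\gamma$ for $j\ge m$, as claimed.

*Step 4: tilting the early slopes.* Choose a unit vector $e$ orthogonal to $\hat x$ and to all $a_j,b_j,e_j$. These are at most $4N+1$ distinct vectors, so the dimension allows this choice, as well as the earlier ones. Put

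$$\chi(x)=\frac{\delta^2}{10}\,\chi_0\Big(\frac{x-\hat x}{\delta}\Big),\qquad\chi_0(u)=\langle e,u\rangle\,\big(\max\{1-|u|^2,0\}\big)^2.$$

The function $\chi_0$ is $C^1$. For $t=|u|<1$,

$$\nabla\chi_0(u)=(1-t^2)^2e-4(1-t^2)\langle e,u\rangle u,\qquad\|\nabla^2\chi_0(u)\|\le12t(1-t^2)+8t^3\le8.$$

Thus $\nabla\chi$ is $\frac45$-Lipschitz. It vanishes outside the ball of radius $\delta$ about $\hat x$, and so it is bounded by $\frac45\delta$. On the hyperplane $e^\perp$ the function $\chi$ vanishes and its gradient is parallel to $e$. Consequently

$$T\chi(s_i)=0\quad(1\le i\le q),\qquad T\chi(\hat x,y)=\frac{\delta}{10}\langle e,y\rangle.\tag{2.8}$$

Let $\psi_j=\phi_j+\chi$ for $0\le j<m$ and $\psi_j=\phi_j$ for $j\ge m$, and define $F$ by (2.2). On $C$ the gradients of the $\psi_j$ are bounded by $1+\tau+\frac45\delta\le2$, and are Lipschitz with constant $\tau+\frac45\le1$. By Step 1, $F\in\mathcal F_8(C)$.

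By (2.3), (2.8) and continuity, $\Phi=T\psi_i$ near $s_i$. Moreover $T\psi_i=T\phi_i$ near $s_i$. For $i\ge m$ this holds by definition, and for $i<m$ it holds because $\chi$ vanishes near $a_i$, by (2.6). So the germs (2.5) are those of $F$, and the method applied to $F$ does return $\hat x$.

*Step 5: the gap.* We have $\Phi(\hat x,\hat x)\ge\psi_0(\hat x)=0$, and $|T\rho_j|\le3\tau$ on $C\times C$. Together with (2.8), this gives, for every $y\in C$,

$$\Delta(\hat x)\ge\sigma|\hat x|^2+\Phi(\hat x,\hat x)-\sigma\langle\hat x,y\rangle-\Phi(\hat x,y)\ge-\max_j\langle\sigma\hat x+\tilde g_j,y\rangle-3\tau,$$

where $\tilde g_j=g_j+\frac{\delta}{10}e$ for $j<m$ and $\tilde g_j=g_j$ for $j\ge m$.

Take $v=e+d/(20\sigma)$, so that $1\le|v|\le21/20$. By (2.7) and $\gamma=2\sigma\delta$,

$$\langle\tilde g_j,v\rangle\ge\frac{\delta}{10}\quad\text{for all }j,\qquad\langle\sigma\hat x,v\rangle\ge-\frac{\delta}{20}.$$

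The choice $y=-v/|v|$ yields $\Delta(\hat x)\ge\delta/21-3\tau\ge\delta/25$. This is (2.1). $\square$

**Remark 2.2.** The bifunction just constructed coincides with a polynomial near every query, so the bound does not depend on how an oracle selects subgradients. The construction does depend on the output, and we make no claim about randomized methods.

We turn to upper bounds. Let $F\in\mathcal F_M(C)$. A *diagonal subgradient* at $x\in C$ is a vector $g$ such that

$$|g|\le M\qquad\text{and}\qquad F(x,y)\ge\langle g,y-x\rangle\quad\forall y\in C.$$

Such vectors exist, because $F(x,\cdot)$ extends to an $M$-Lipschitz convex function on $\mathcal H$. By convexity, the set of them is determined by the germ of $F$ at $(x,x)$.

**Theorem 2.3.** *Let $C$ be any nonempty closed convex set, $F\in\mathcal F_M(C)$, $z\in\mathcal H$, $\lambda>0$ and $N\ge1$. Using projections onto $C$ and at most $N$ diagonal subgradients, selected arbitrarily at the queried points, one can compute $\hat x\in C$ with*

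$$\Delta^*(\hat x)\le\frac{384\,\lambda M^2}{N},\qquad\Delta(\hat x)\le\frac{412\,\lambda M^2}{\sqrt N}.$$

*If $F$ is concave in its first argument, the same point satisfies $\Delta(\hat x)\le384\,\lambda M^2/N$.*

The first step of the proof is a known averaging scheme [2], analysed by the "be the leader" argument [8]. It solves the subproblem for a slightly wrong centre. The second step removes this error exactly, by a recursive use of the transportation formula of [4].

*Proof.* Dividing the variables by $\lambda M$ and $F$ by $\lambda M^2$, we may assume $\lambda=M=1$. We regard a finite weighted family of points of $C$ as a random point $X$, with mean $\mathbb EX$ and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. No random choice is made. For $v\in\mathcal H$ put

$$G(X,v)=\sup_{y\in C}\mathbb E\big[\langle v,y-X\rangle-F(X,y)\big],\qquad J_z(X,v)=G(X,v)+\tfrac12\mathbb E|X+v-z|^2.$$

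Monotonicity and convexity give

$$F(y,\mathbb EX)\le-\mathbb EF(X,y)\qquad\forall y\in C.\tag{2.9}$$

Taking $y=\mathbb EX$ shows that $G\ge0$.

*Step 1: $n$ subgradients yield a pair with $J_z\le16/(n+1)$.* Let $W_t=t(t+1)/2$ and $\bar g_0=0$, and let $\Pi$ be the projection onto $C$. For $t\ge1$ set $u_t=\Pi(z-\bar g_{t-1})$. For $t\le n$ take a diagonal subgradient $g_t$ at $u_t$ and put $\bar g_t=W_t^{-1}\sum_{i\le t}ig_i$. Then

$$|u_{t+1}-u_t|\le|\bar g_t-\bar g_{t-1}|\le\frac4{t+1},$$

and so, for $y\in C$,

$$F(u_{t+1},y)\ge F(u_t,y)-|u_{t+1}-u_t|\ge\langle g_t,y-u_{t+1}\rangle-\frac8{t+1}.\tag{2.10}$$

Let $\ell_t(y)=\langle g_t,y\rangle+\frac12|y-z|^2$ and $L_t=\sum_{i\le t}i\ell_i$. The function $L_t$ is $W_t$-strongly convex, and $u_{t+1}$ minimizes it on $C$. By induction, $L_n(u_{n+1})\ge\sum_{t\le n}t\ell_t(u_{t+1})$. Hence, with $u=u_{n+1}$,

$$\sum_{t\le n}t\big(\ell_t(y)-\ell_t(u_{t+1})\big)\ge\frac{W_n}2|y-u|^2\qquad\forall y\in C.$$

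Let $X=u_{t+1}$ with weight $t/W_n$, for $1\le t\le n$. The last inequality and (2.10) give

$$\mathbb E\Big[F(X,y)+\tfrac12|y-z|^2-\tfrac12|X-z|^2-\tfrac12|y-u|^2\Big]\ge-\frac{16}{n+1}.$$

The three quadratic terms add up to $\langle u-z,y-X\rangle-\frac12|X-u|^2$. Therefore $v=z-u$ satisfies $J_z(X,v)\le16/(n+1)$.

*Step 2: for every $z$ and every $s\ge1$, $2^s-1$ subgradients yield a pair with*

$$\mathbb EX+v=z,\qquad J_z(X,v)\le192\cdot2^{-s}.\tag{2.11}$$

For $s=1$, apply Step 1 with $n=1$. In that case $X=u$, so the equality holds.

For $s\ge2$, apply Step 1 with $n=2^{s-1}$ to obtain $(X_1,v_1)$, and put $r=\mathbb EX_1+v_1-z$. Thus

$$J_1:=J_z(X_1,v_1)=G(X_1,v_1)+\tfrac12\operatorname{Var}X_1+\tfrac12|r|^2\le32\cdot2^{-s}.$$

Next apply the induction hypothesis at the centre $z-3r$. It gives $(X_2,v_2)$ with $\mathbb EX_2+v_2=z-3r$ and

$$J_2:=G(X_2,v_2)+\tfrac12\operatorname{Var}X_2\le384\cdot2^{-s}.$$

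Let $X$ be the mixture of $X_1$ and $X_2$ with weights $\frac34$ and $\frac14$, and let $v=\frac34v_1+\frac14v_2$. Then $\mathbb EX+v=z$. Writing $\xi=\mathbb EX_1-\mathbb EX_2$ and $\omega=v_1-v_2$, we find by expansion

$$G(X,v)\le\tfrac34G(X_1,v_1)+\tfrac14G(X_2,v_2)+\tfrac3{16}\langle\xi,\omega\rangle,$$

$$\operatorname{Var}X=\tfrac34\operatorname{Var}X_1+\tfrac14\operatorname{Var}X_2+\tfrac3{16}|\xi|^2.$$

Since $\xi+\omega=4r$, we have $\langle\xi,\omega\rangle+\frac12|\xi|^2\le\frac12|\xi+\omega|^2=8|r|^2$. As $G\ge0$, it follows that

$$J_z(X,v)\le\tfrac34\Big(G(X_1,v_1)+\tfrac12\operatorname{Var}X_1\Big)+\tfrac32|r|^2+\tfrac14J_2\le3J_1+\tfrac14J_2\le192\cdot2^{-s}.$$

We have used $2^{s-1}+(2^{s-1}-1)$ subgradients, which completes the induction.

*Step 3: conclusion.* Take the largest $s$ with $2^s-1\le N$, and put $\hat x=\mathbb EX$ for the pair in (2.11). Then $v=z-\hat x$, and

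$$\sup_{y\in C}\big\{-\mathbb EF(X,y)-\langle\hat x-z,y-\hat x\rangle\big\}\le\frac{384}N,\qquad\operatorname{Var}X\le\frac{768}N.$$

The bound on $\Delta^*$ follows from (2.9). If $F(\cdot,y)$ is concave, then $\mathbb EF(X,y)\le F(\hat x,y)$, and the same bound holds for $\Delta$. In general $\mathbb EF(X,y)\le F(\hat x,y)+\sqrt{\operatorname{Var}X}$, whence

$$\Delta(\hat x)\le\frac{384}{N}+\sqrt{\frac{768}{N}}\le\frac{412}{\sqrt N}.\qquad\square$$

**Remark 2.4.** The rate $1/N$ cannot be improved, by the classical example of [11], which we recall. Let $C$ be the ball of radius $R\ge\lambda M/\sqrt{N+1}$ about $z=0$, with $\dim\mathcal H\ge3N+2$. For a small $\eta>0$ take

$$F(x,y)=f(y)-f(x),\qquad f(x)=M\max_{1\le i\le N+1}\big(\langle e_i,x\rangle-i\eta\big).$$

The orthonormal vectors $e_j$ are chosen during the run: $e_j$ is orthogonal to both points of each of the first $j$ queries, and $e_{N+1}$ to all queries and to $\hat x$. The germ at the $j$-th query then involves only $e_1,\dots,e_j$.

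For $y=-\frac{\lambda M}{N+1}\sum_ie_i\in C$ we have

$$f(y)\le-\frac{\lambda M^2}{N+1},\qquad f(\hat x)\ge-M(N+1)\eta,\qquad\langle\hat x,\hat x-y\rangle\ge-\frac{|y|^2}{4}.$$

For small $\eta$ this gives $\Delta(\hat x)=\Delta^*(\hat x)\ge\lambda M^2/(2N+2)$.

This completes the proof of (1.3). We do not know whether the logarithm there can be removed.

## 3. APPLICATIONS

**3.1. The Inertial Scheme.** The convergence theorem of [10] needs only the cheaper of the two tests.

**Proposition 3.1.** *Let $F$ be monotone, upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second. Assume that $(\mathcal{EP})$ is solvable and that (1.2) holds. If $\{x_k\}\subset C$ satisfies, in place of (1.1),*

$$F(y,x_{k+1})\le\lambda_k^{-1}\langle x_{k+1}-z_k,y-x_{k+1}\rangle+\varepsilon_k\qquad\forall y\in C,\tag{3.1}$$

*then $\{x_k\}$ converges weakly to a solution.*

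*Proof.* The argument is that of [1, 10]. Let $\bar x$ be a solution and $\varphi_k=\frac12|x_k-\bar x|^2$. Taking $y=\bar x$ in (3.1) gives $\langle x_{k+1}-z_k,x_{k+1}-\bar x\rangle\le\lambda_k\varepsilon_k$. On expansion, this implies

$$\varphi_{k+1}-\varphi_k+\tfrac12|x_{k+1}-z_k|^2\le\alpha[\varphi_k-\varphi_{k-1}]_++\alpha_k|x_k-x_{k-1}|^2+\lambda_k\varepsilon_k.$$

The last two terms are summable and $\alpha<1$, so $\sum_k[\varphi_{k+1}-\varphi_k]_+<\infty$. Hence $\varphi_k$ converges and $x_{k+1}-z_k\to0$.

Since also $\varepsilon_k\to0$, inequality (3.1) shows that every weak cluster point $\tilde x$ satisfies $F(y,\tilde x)\le0$ for all $y\in C$. For $y_t=\tilde x+t(y-\tilde x)$ with $0<t\le1$, convexity gives $0=F(y_t,y_t)\le tF(y_t,y)$. Dividing by $t$ and letting $t\downarrow0$, we get $F(\tilde x,y)\ge0$. Opial's lemma [12] concludes the proof. $\square$

Suppose now that $\lambda_k=\lambda$, and that the $k$-th step is entrusted to a local method with $n_k\ge1$ queries which starts afresh. Let $\varepsilon_k$ be the tolerance that this method guarantees over all $F\in\mathcal F_M(C)$ and all centres.

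**Corollary 3.2.** *Let $C$ be a ball of radius at least $\lambda M$ in an infinite-dimensional Hilbert space.*

(i) *For the test (3.1), summable guarantees are attainable if and only if $\sum_k1/n_k<\infty$. In particular, $O(k^2\ln^2k)$ queries suffice for the first $k$ steps.*

(ii) *For the test (1.1), they are attainable if $\sum_kn_k^{-1/2}<\infty$, and only if $\sum_k(n_k\ln(6n_k))^{-1/2}<\infty$. In particular, they require $n_1+\dots+n_k\ge c\,k^3/\ln k$ for some $c>0$ and all $k\ge2$.*

*Proof.* The summability conditions follow from (1.3). In (i), take $n_k=\lceil k\ln^2(k+1)\rceil$. In (ii), the function $h(t)=(t\ln(6t))^{-1/2}$ is convex on $[1,\infty)$. If $\bar n_k$ is the mean of $n_1,\dots,n_k$, Jensen's inequality gives $k\,h(\bar n_k)\le\sum_jh(n_j)<\infty$. So $\bar n_k$ is at least a constant multiple of $k^2/\ln k$. $\square$

The corollary does not cover implementations that carry information from one step to the next.

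**3.2. Convex Optimization and Saddle Points.** In these two cases $F(y,x)=-F(x,y)$, so the two gaps coincide. For $F\in\mathcal F_M(C)$, Theorem 2.3 therefore performs the step (1.1) itself with $\lceil384\lambda M^2/\varepsilon\rceil$ subgradients, whatever the size of $C$. By Remark 2.4 this order is optimal in high dimension. For minimization, the output satisfies

$$\lambda^{-1}(z-\hat x)\in\partial_\varepsilon(f+i_C)(\hat x),$$

where $i_C$ is the indicator function of $C$. The higher cost found in Theorem 2.1 thus arises only outside these two classes.

**3.3. Monotone Inclusion.** Let $B:\mathcal H\rightrightarrows\mathcal H$ be monotone, with nonempty values contained in the ball of radius $M$ about the origin. Its $\varepsilon$-enlargement [4] is

$$B^\varepsilon(x)=\{v:\ \langle u-v,y-x\rangle\ge-\varepsilon\ \text{ for all }y\in\mathcal H,\ u\in B(y)\}.$$

**Corollary 3.3.** *For such an operator, and for any $z\in\mathcal H$ and $\lambda,\varepsilon>0$, a point $\hat x$ with $z\in\hat x+\lambda B^\varepsilon(\hat x)$ can be computed from $\lceil3456\,\lambda M^2/\varepsilon\rceil$ evaluations of an arbitrary selection of $B$.*

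*Proof.* Put

$$F(x,y)=\sup\big\{\langle u,y-x\rangle-2M|x-p|:\ p\in\mathcal H,\ u\in B(p)\big\}.$$

For $u\in B(p)$ and $u'\in B(p')$, monotonicity of $B$ gives

$$\langle u-u',y-x\rangle\le2M|x-p|+2M|y-p'|.$$

Hence $F$ is monotone. It also vanishes on the diagonal, is convex in $y$, and is $3M$-Lipschitz in each argument. So $F\in\mathcal F_{3M}(\mathcal H)$, and every element of $B(x)$ is a diagonal subgradient at $x$.

Theorem 2.3 now provides $\hat x$ with $\Delta^*(\hat x)\le\varepsilon$. Since $F(y,\hat x)\ge\langle u,\hat x-y\rangle$ for all $u\in B(y)$, we obtain $\lambda^{-1}(z-\hat x)\in B^\varepsilon(\hat x)$. $\square$

Thus, for bounded operators, the enlarged resolvent appearing in [10, Section 3.2] can be evaluated at a cost of order $\varepsilon^{-1}$, with no residual left in the inclusion.
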